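\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\net}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Optimization Landscapes of Constrained Deep\\ Neural Networks Have a Sharp Width Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a deep network with row-wise $\ell_1$-constraints must be for empirical-risk minimization to be free of confined points, that is, of parameters from which no nonincreasing path leads to a global minimum. With $n\geq2$ samples, $m$ outputs, and $l$ hidden layers, confined points are absent for all data, continuous activations, and convex losses if and only if the $j$th hidden layer has at least $(mn+1)n^{l-j}$ neurons for every~$j$. The previous sufficient condition was $2m(n+1)^l$ neurons in every layer. We also show that ReLU networks can have confined points up to width $(1-o(1))mn^l$ as $n\to\infty$. Thus, the exponential dependence on the depth cannot be removed, not even for the most common activation.
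\end{abstract}

\section{Introduction}

Training a neural network means minimizing a nonconvex function, and width is widely regarded as the remedy for this nonconvexity. For unconstrained training, moderate widths are indeed enough. For example, \citet{Venturi19} exclude spurious valleys in shallow networks once the width reaches the sample size~$n$; \citet{Li18} exclude suboptimal basins in wide deep networks; and \citet{Nguyen19,Nguyen21} proves that pyramidal networks with suitable activations have connected sublevel sets if the first layer has $n+1$ neurons.

It is natural to ask whether such widths still suffice when the size of the weights is controlled.

Much is known for networks with one hidden layer. Following \citet{Haeffele17} and \citet{Lacotte20}, \citet{Kim25} show that $n+1$ neurons guarantee nonincreasing paths to all global minima in ReLU networks with one output and weight decay. \citet{Zhang26} establish connectivity of norm-constrained interpolators in wide shallow ReLU networks.

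The closest result for deep networks is due to \citet{Lederer20}. It concerns networks with $l$ hidden layers and $m$ outputs in which the incoming weights of each neuron are bounded, and it states that there are no \emph{confined points} if all hidden layers have at least $2m(n+1)^l$ neurons. The strength of this theorem is that it holds for all data, activations, and convex losses. Its weakness is the size of the bound. \citet{Lederer20} removes the dependence on the depth for linear activation and leaves open whether this is possible in general and whether the dependence on $m$ is optimal. To our knowledge, the bound has not been improved since, and no lower bound of a comparable order is available.

In this paper, we settle these questions. We prove that $(mn+1)n^{l-j}$ neurons in the $j$th hidden layer are sufficient, and that the statement fails as soon as a single layer has one neuron fewer. We then prove that the resulting width is asymptotically optimal, including the leading constant, for ReLU activation and its usual smooth variants.

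\paragraph{Guide to the paper}
Section~\ref{sec:main} contains the setting and the three theorems. Section~\ref{sec:concepts} explains the mechanisms behind them, Section~\ref{sec:aux} collects technical tools, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Deep-Learning Framework and Main Results}\label{sec:main}

We first recall the framework of \citet{Lederer20} and then identify the architectures for which its landscapes are always benign.

\subsection{Feedforward Neural Networks}\label{sec:setup}

The networks are the functions
\[
\net_\Theta[x]:=\Theta^l f^l\bigl[\Theta^{l-1}\cdots f^1[\Theta^0x]\bigr]\qquad\text{for }x\in\R^d,
\]
where $\Theta=(\Theta^l,\dots,\Theta^0)$, $\Theta^j\in\R^{p^{j+1}\times p^j}$, $p^0=d$, and $p^{l+1}=m$. The positive integers $p^1,\dots,p^l$ are the widths of the hidden layers, and $\underline w$ is their minimum. The activations $f^j:\R\to\R$ are arbitrary functions, which are applied entrywise and may differ between layers.

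Given $a,b\in[0,\infty)$ and $q\in(0,\infty]$, the parameter space is
\[
\M:=\bigl\{\Theta:\ a\|\theta\|_1\leq1\text{ for all rows $\theta$ of }\Theta^1,\dots,\Theta^l,\ \ b\|\theta\|_q\leq1\text{ for all rows $\theta$ of }\Theta^0\bigr\}.
\]
Given data $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\R^m$ and a loss $\ell:\R^m\times\R^m\to\R$ that is convex in its first argument, the objective function is
\begin{equation}\label{eq:objective}
L[\Theta]:=\sum_{i=1}^n\ell\bigl[\net_\Theta[x_i],y_i\bigr]\qquad\text{for }\Theta\in\M.
\end{equation}
The least-squares objective corresponds to $\ell[y',y]=\|y'-y\|_2^2$.

We describe neurons by their values on the data. A neuron in hidden layer $j$ has a \emph{weight vector} (its row of $\Theta^{j-1}$), a \emph{preactivation} $z\in\R^n$, and a \emph{feature} $f^j[z]\in\R^n$. The \emph{outputs} are the $m$ rows of $G[\Theta]:=(\net_\Theta[x_1],\dots,\net_\Theta[x_n])\in\R^{m\times n}$. Inequalities between vectors and positive parts $z_+$ are understood entrywise. We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, and $\one_A$ for the indicator vector of a set~$A$.

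\subsection{Absence and Presence of Confined Points}

A \emph{path} is a continuous function $P:[0,1]\to\M$. It is \emph{nonincreasing} if $t\mapsto L[P[t]]$ is nonincreasing.

\begin{definition}[Confined points; \citealp{Lederer20}]
A parameter $\Theta\in\M$ is a \emph{confined point} if no nonincreasing path leads from $\Theta$ to a global minimum of~\eqref{eq:objective}.
\end{definition}

The notion presupposes that a global minimum exists. This is automatic if $a,b>0$ and the activations are continuous, because $\M$ is then compact and $L$ is continuous.

Our first result is a sufficient condition on the individual layers.

\begin{theorem}[Sufficient widths]\label{thm:upper}
In the setting of Section~\ref{sec:setup}, assume that
\begin{equation}\label{eq:width}
p^j\ \geq\ (mn+1)\,n^{l-j}\qquad\text{for all }j\in\{1,\dots,l\}.
\end{equation}
Then, all sublevel sets of~\eqref{eq:objective} are path connected, and every parameter is joined to every global minimum by a nonincreasing path. In particular, there are no confined points if the minimum is attained.
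\end{theorem}

The largest of these widths, $(mn+1)n^{l-1}$, is at most half of the earlier bound $2m(n+1)^l$, and it is needed only in the first layer. Each further layer saves another factor~$n$, so that the last one needs only $mn+1$ neurons at any depth. For $m=l=1$, we obtain the width $n+1$ that \citet{Kim25} find for ReLU activation with weight decay.

Our second result shows that Condition~\eqref{eq:width} cannot be relaxed in any layer.

\begin{theorem}[Necessary widths]\label{thm:lower}
Let $d\geq n\geq2$, $m,l\geq1$, $a,b>0$, and $q\in(0,\infty]$. Assume that $p^j<(mn+1)n^{l-j}$ for at least one $j\in\{1,\dots,l\}$. Then, there are bounded, nondecreasing, infinitely differentiable activations and a nonempty open set of data for which the least-squares objective has a confined point.
\end{theorem}

The two theorems together characterize the architectures that are benign for all data, continuous activations, and convex losses. In particular, a deficit of one neuron in one layer cannot be compensated by enlarging the other layers.

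The activations in Theorem~\ref{thm:lower} are tailored to the architecture, so one might hope that standard activations permit much smaller widths. Our third result rules this out for ReLU and its relatives.

\begin{theorem}[ReLU-type activation]\label{thm:relu}
Let $a,b>0$ and $q\in(0,1]$, and let all layers use a continuous activation $f$ with $\sup_{t\in\R}|f[t]-t_+|<\infty$. Assume that
\[
k:=n-2-2l\lceil\log_2n\rceil-2\lceil\log_2m\rceil\ \geq\ l+2
\]
and that
\begin{equation}\label{eq:reluwidth}
p^1=\underline w\ \leq\ m\,k(k-1)\cdots(k-l+1).
\end{equation}
If $d>\underline w$, there is a nonempty open set of data for which the least-squares objective has a confined point.
\end{theorem}

The theorem covers ReLU, softplus, ELU, GELU, and SiLU activation. The ratio between the right-hand side of~\eqref{eq:reluwidth} and the sufficient width $(mn+1)n^{l-1}$ tends to one whenever $l(l\log n+\log m)=o(n)$. In this regime, the smallest number $W$ such that $\underline w\geq W$ excludes confined points for all data of all input dimensions is, therefore,
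\[
W=(1-o(1))\,mn^l.
\]
The bounds are also close at moderate sizes: for $n=1024$, $m=1$, and $l=5$, they give $6.5\cdot10^{14}<W<1.2\cdot10^{15}$.

\section{Underlying Concepts}\label{sec:concepts}

The sufficient condition rests on paths along which the outputs move in a straight line. The necessary conditions rest on sets of parameters that leave no room for building a better feature.

\subsection{Straight Paths}

The loss is convex in the outputs, which makes straight lines in the output space the natural routes of descent.

\begin{definition}[Straight paths]
A path $P$ from $\Theta$ to $\Gamma$ is \emph{straight} if there is a continuous, nondecreasing function $\tau$ from $[0,1]$ onto $[0,1]$ such that
\[
G\bigl[P[t]\bigr]=(1-\tau[t])\,G[\Theta]+\tau[t]\,G[\Gamma]\qquad\text{for all }t\in[0,1].
\]
We write $\Theta\sim\Gamma$ if $\Theta$ and $\Gamma$ are joined by a path on which $G$ is constant.
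\end{definition}

\begin{proposition}[Existence of straight paths]\label{prop:straight}
Under Condition~\eqref{eq:width}, any two parameters in $\M$ are joined by a straight path.
\end{proposition}

As in \citet{Lederer20}, we first make both networks sparse and then interpolate in the output layer. That paper stores the two sparse networks side by side. We instead keep the interpolation itself sparse, so that only $mn+1$ neurons of the last hidden layer, together with the neurons that feed into them, have to be stored at any time.

\subsection{Traps}

We produce confined points through the following notion, which is a suboptimal setwise strict local minimum in the sense of \citet{Li18}.

\begin{definition}[Traps]
A nonempty closed set $S\subset\M$ is a \emph{trap} if $L$ equals a constant $L_0>\inf_\M L$ on $S$, and $L>L_0$ on $O\setminus S$ for a relatively open set $O\subset\M$ that contains~$S$.
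\end{definition}

The elements of a trap are confined, and they remain so under small perturbations.

\begin{proposition}[Stability of traps]\label{prop:stable}
Let $a,b>0$, let $L$ be continuous, and let $S$ be a trap. There is a $\gamma>0$ such that all elements of $S$ are confined points of every continuous function $L':\M\to\R$ with $\sup_\M|L'-L|\leq\gamma$.
\end{proposition}

It is thus enough to construct traps.

\begin{proposition}[Traps below the threshold]\label{prop:smooth}
Under the assumptions of Theorem~\ref{thm:lower}, there are bounded, nondecreasing, infinitely differentiable activations and data for which the least-squares objective has a trap.
\end{proposition}

The idea is that a preactivation in the interior of a facet of the convex hull of all possible features requires all vertices of that facet. Repeating this in every layer yields features that require entire trees of neurons. We arrange that the current outputs require one collection of trees, that any improvement requires a further tree, and that the network can hold either of the two but not both.

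For ReLU activation, the trees have to be enforced by the data alone.

\begin{proposition}[Rigid data for ReLU activation]\label{prop:rigid}
Under the assumptions of Theorem~\ref{thm:relu} with $f[t]=t_+$ and $a=b=1$, there are $n-1$ samples with the following properties:
\begin{enumerate}
\item the inputs vanish outside the first $\underline w$ coordinates;
\item some $\Theta\in\M$ fits the samples exactly;
\item for every such $\Theta$, the rows of $\Theta^0$ are $e_1,\dots,e_{\underline w}$ in some order.
\end{enumerate}
\end{proposition}

One group of samples gives each node of a forest its own activation pattern, which prevents neurons from being merged. A second group forces a cancellation among all children of a node, which prevents neurons from being omitted. A trap then arises from one more sample on which the whole first layer is switched off. The use of switched-off ReLUs for creating local minima is known \citep{Swirszcz16}; the new ingredient is that not one of the roughly $mn^l$ neurons of the first layer can be spared.

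\section{Auxiliary Results}\label{sec:aux}

The proofs use three lemmas.

\subsection{Relocation of Neurons}

A hidden neuron is \emph{active} if a chain of nonzero weights leads from it to an output. The \emph{core} of a network consists of the inputs, the outputs, the active neurons, and the weights among them. We identify cores that differ only in the numbering of the neurons within the hidden layers.

\begin{lemma}[Relocation]\label{lem:move}
If $\Theta,\Gamma\in\M$ have the same core and an inactive neuron in every hidden layer, then $\Theta\sim\Gamma$.
\end{lemma}

Exchanging neurons by means of a spare one is a known device \citep{Kuditipudi19,Nguyen21,Simsek21}. The lemma records that it respects the constraints.

\subsection{A Carath\'eodory-Type Result Along Paths}

Given a matrix $F\in\R^{n\times N}$, we call $\theta\in\R^N$ \emph{basic} if the columns of $F$ in the support of $\theta$ are linearly independent. Basic vectors have at most $n$ nonzero entries.

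\begin{lemma}[Sparse representations]\label{lem:sparse}
There is a map $\pi$ from the range of $F$ to $\R^N$ with the following properties:
\begin{enumerate}
\item $\pi[z]$ is a basic solution of $F\theta=z$ and has minimal $\ell_1$-norm among all solutions.
\item For all $z,z'$ in the range of $F$, the interval $[0,1]$ splits into finitely many closed intervals on each of which $\pi[(1-t)z+tz']$ is supported in a fixed set of at most $n$ indices.
\item For every basic $\theta$, a finite sequence of basic solutions of $F\theta'=F\theta$ leads from $\theta$ to $\pi[F\theta]$ such that all $\ell_1$-norms are at most $\|\theta\|_1$ and any two consecutive vectors are supported in a common set of at most $n+1$ indices.
\end{enumerate}
\end{lemma}

The proof uses standard linear programming, including lexicographic tie-breaking \citep{Dantzig55,Schrijver86}.

\subsection{Separated Families on the Sphere}

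Activations act entrywise. An activation that produces several prescribed features can, therefore, also produce vectors that mix their entries. The last lemma controls these mixtures.

Let $n\geq2$ and $\nu:=(n-1)^{-1/2}$. We call a finite family of Euclidean unit vectors in $\R^n$ \emph{separated} if all entries of all its members are pairwise distinct and lie in $(0,\nu)$. Its \emph{grid} is the set of vectors $g$ with $\|g\|_2\leq1$ such that each entry of $g$ is zero or an entry of some member.

\begin{lemma}[Refinement]\label{lem:sphere}
Let $(h_u)_{u\in U}$ be separated and $\eps>0$. There are a number $c\in(0,1)$ and a separated family $(h_u^t)_{u\in U,\,t\in\{0,\dots,n\}}$ with $h_u^0=h_u$ such that for every $u\in U$:
\begin{enumerate}
\item $h_u^1,\dots,h_u^n$ are linearly independent, and $\|h_u^t-h_u\|_2\leq\eps$ and $\ip{h_u}{h_u^t}=c$ for $t\geq1$;
\item $\ip{h_u}{g}<c$ for all $g$ in the grid of the new family other than $h_u^0,\dots,h_u^n$.
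\end{enumerate}
\end{lemma}

\section{Discussion}\label{sec:discussion}

We have identified the exact widths at which row-wise constrained networks become benign for all data, activations, and convex losses. The formula $(mn+1)n^{l-j}$ has a simple reading: each output may need $n$ neurons of the last hidden layer, one more neuron is needed for making progress, and every neuron may need $n$ neurons of the layer before it. \citet{Nakhleh26} observe, in the context of representer theorems, that row-wise constraints promote sparse weight vectors but need not eliminate neurons. Theorems~\ref{thm:lower} and~\ref{thm:relu} quantify the consequences for the landscape, and they show that the widths of order~$n$ known for unconstrained deep networks do not carry over.

The lower bounds are worst-case statements. They hold on open sets of data, so that no genericity assumption can remove them, but they do not describe specific data distributions or training algorithms. They also require $a,b>0$. Theorem~\ref{thm:relu} moreover concerns sparsity constraints with high-dimensional inputs: it needs $q\leq1$ and $d>\underline w$, which can be met with $\log d$ of order $l\log n+\log m$. We do not determine the threshold for ReLU networks with few inputs or with depth comparable to~$n$, nor that for the logistic sigmoid.

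\begin{thebibliography}{99}

\bibitem[Dantzig et~al.(1955)]{Dantzig55}
G.~Dantzig, A.~Orden, and P.~Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. \emph{Pacific J. Math.}, 5(2):183--195, 1955.

\bibitem[Haeffele and Vidal(2017)]{Haeffele17}
B.~Haeffele and R.~Vidal. Global optimality in neural network training. In \emph{Proc. CVPR}, 2017.

\bibitem[Kim et~al.(2025)]{Kim25}
S.~Kim, A.~Mishkin, and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. In \emph{Proc. ICLR}, 2025. arXiv:2411.07729.

\bibitem[Kuditipudi et~al.(2019)]{Kuditipudi19}
R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, R.~Ge, and S.~Arora. Explaining landscape connectivity of low-cost solutions for multilayer nets. In \emph{Proc. NeurIPS}, 2019.

\bibitem[Lacotte and Pilanci(2020)]{Lacotte20}
J.~Lacotte and M.~Pilanci. All local minima are global for two-layer ReLU neural networks: The hidden convex optimization landscape. arXiv:2006.05900, 2020.

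\bibitem[Lederer(2020)]{Lederer20}
J.~Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv:2010.00885, 2020.

\bibitem[Li et~al.(2018)]{Li18}
D.~Li, T.~Ding, and R.~Sun. On the benefit of width for neural networks: Disappearance of bad basins. arXiv:1812.11039, 2018.

\bibitem[Nakhleh and Nowak(2026)]{Nakhleh26}
J.~Nakhleh and R.~Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem[Nguyen(2019)]{Nguyen19}
Q.~Nguyen. On connected sublevel sets in deep learning. In \emph{Proc. ICML}, 2019.

\bibitem[Nguyen(2021)]{Nguyen21}
Q.~Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

\bibitem[Schrijver(1986)]{Schrijver86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[\c{S}im\c{s}ek et~al.(2021)]{Simsek21}
B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner, and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. In \emph{Proc. ICML}, 2021.

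\bibitem[Swirszcz et~al.(2016)]{Swirszcz16}
G.~Swirszcz, W.~Czarnecki, and R.~Pascanu. Local minima in training of neural networks. arXiv:1611.06310, 2016.

\bibitem[Venturi et~al.(2019)]{Venturi19}
L.~Venturi, A.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.}, 20(133):1--34, 2019.

\bibitem[Zhang et~al.(2026)]{Zhang26}
F.~Zhang, S.~Kim, E.~Zhang, Y.~Jiang, and M.~Pilanci. Optimizer-induced mode connectivity: From AdamW to Muon. arXiv:2605.09991, 2026.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:relu}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P$ be a straight path from $\Theta$ to $\Gamma$, which exists by Proposition~\ref{prop:straight}. Then $L[P[t]]=\varphi[\tau[t]]$ for the convex function
\[
\varphi[s]:=\sum_{i=1}^n\ell\bigl[(1-s)\net_\Theta[x_i]+s\,\net_\Gamma[x_i],y_i\bigr],\qquad s\in[0,1].
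\]
Hence, $L\leq\max\{L[\Theta],L[\Gamma]\}$ along $P$, which proves the claim about the sublevel sets. If $\Gamma$ is a global minimum, then $\varphi\geq\varphi[1]$, because every value of $\varphi$ is attained on~$P$. A convex function on $[0,1]$ that is minimal at $1$ is nonincreasing, and so is~$P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the trap of Proposition~\ref{prop:smooth} and the number $\gamma$ of Proposition~\ref{prop:stable}. The objective is jointly continuous in the parameter and the data, and $\M$ is compact. Small changes of the data thus change the objective uniformly by at most~$\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
We first construct a trap for ReLU activation and $a=b=1$. Take the samples of Proposition~\ref{prop:rigid} and add
\[
x_n:=-e_1-\dots-e_{\underline w}+Me_{\underline w+1}\in\R^d,\qquad y_n:=Me_1\in\R^m,
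\]
where $M>0$ and $M^2>\sum_{i<n}\|y_i\|_2^2$. Let $S$ be the set of parameters that fit the first $n-1$ samples exactly, and let $O:=\{\Theta\in\M:\Theta^0x_n<0\}$. The set $S$ is closed, $O$ is relatively open, and $\emptyset\neq S\subset O$ by the proposition. On $O$, we have $\net_\Theta[x_n]=0$, so that $L\geq M^2$ with equality exactly on~$S$. On the other hand, a single chain of unit weights from input $\underline w+1$ to the first output has loss $\sum_{i<n}\|y_i\|_2^2<M^2$. Thus, $S$ is a trap. For general $a,b>0$, multiply the inputs by $a^lb$, divide $\Theta^0$ by $b$, and divide the other matrices by~$a$; this leaves the outputs of ReLU networks unchanged.

Now let $C:=\sup_t|f[t]-t_+|$. If the preactivations of a layer under $f$ and under ReLU differ entrywise by at most $\delta$, then those of the next layer differ by at most $(\delta+C)/a$. The outputs, therefore, differ by at most a constant that depends neither on $\Theta\in\M$ nor on the inputs. Multiply all inputs and labels by $R>0$, and let $L_R$ be the resulting objective with activation~$f$. Since ReLU networks are positively homogeneous, $R^{-2}L_R\to L$ uniformly on $\M$ as $R\to\infty$. Fix $R$ such that the distance is smaller than the number $\gamma$ of Proposition~\ref{prop:stable}. This strict inequality persists on an open set of data, and rescaling an objective does not change its confined points.
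\end{proof}

\subsection{Proof of Proposition~\ref{prop:straight}}

\begin{proof}
We construct a sparse path in a network of twice the size and then reproduce it piece by piece in the given architecture.

\emph{Step 1: Sparse endpoints.}
Let $\theta$ be a row of one of $\Theta^1,\dots,\Theta^l$, and let the columns of $F$ be the features of the preceding layer. Moving $\theta$ linearly to the vector $\pi[F\theta]$ of Lemma~\ref{lem:sparse} changes no preactivation or output and respects the constraint. We can thus assume that all these rows are basic, and likewise for~$\Gamma$.

\emph{Step 2: A path in the doubled network.}
Let $\Psi^0$ consist of the rows of $\Theta^0$ followed by those of $\Gamma^0$, and let $\Psi^j:=\operatorname{diag}[\Theta^j,\Gamma^j]$ for $1\leq j<l$. From now on, the columns of $F\in\R^{n\times2p^l}$ are the features of the last hidden layer of this network. An output layer $A\in\R^{m\times2p^l}$ yields the outputs $AF^\top$.

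We pass from $A_0:=(\Theta^l,0)$ to $(0,\Gamma^l)$ in three phases. First, we apply Part~3 of Lemma~\ref{lem:sparse} to one row after another, which replaces each row $\theta$ by $\pi[F\theta]$. Second, we let all rows follow $\pi[(1-t)z+tz']$ simultaneously, where $z$ and $z'$ are the corresponding rows of $G[\Theta]$ and $G[\Gamma]$, and where $t$ runs through the endpoints of a common refinement of the $m$ partitions in Part~2. Third, we apply Part~3 backward to one row after another.

This gives matrices $A_0,\dots,A_R=(0,\Gamma^l)$ such that
\begin{enumerate}
\item each $A_r$ has at most $mn$ nonzero columns;
\item the nonzero columns of $A_{r-1}$ and $A_r$ lie in a common set $I_r$ of at most $(m-1)n+(n+1)=mn+1$ indices;
\item $A_rF^\top=(1-\tau_r)G[\Theta]+\tau_rG[\Gamma]$ with $0=\tau_0\leq\dots\leq\tau_R=1$;
\item all rows $\theta$ of all $A_r$ satisfy $a\|\theta\|_1\leq1$.
\end{enumerate}
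In the second phase, the last property follows from the minimality of $\pi$, because the rows of $(1-t)A_0+tA_R$ are feasible solutions of the same equations.

\emph{Step 3: Transfer.}
Fix $r\geq1$, and collect the neurons in $I_r$ together with all neurons from which a chain of nonzero weights leads to them. By Step~1, at most $(mn+1)n^{l-j}\leq p^j$ of these neurons lie in layer~$j$. Copy them into the given architecture, set all other hidden weights to zero, and move the output weights linearly from $A_{r-1}$ to $A_r$. This is a path $P_r$ in $\M$ along which the outputs move linearly from $A_{r-1}F^\top$ to $A_rF^\top$.

The end of $P_r$ and the start of $P_{r+1}$ both have the core of $(A_r,\Psi^{l-1},\dots,\Psi^0)$. This core has at most $mn\cdot n^{l-j}<p^j$ neurons in layer~$j$, so that Lemma~\ref{lem:move} joins the two parameters with constant outputs. The same argument joins $\Theta$ to the start of $P_1$ and the end of $P_R$ to~$\Gamma$. The concatenation of all these paths is straight.
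\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
Compactness yields a barrier of positive height. Choose $\rho>0$ such that $B:=\{\Theta\in\M:\operatorname{dist}[\Theta,S]\leq\rho\}\subset O$. Then choose $\gamma>0$ such that $\min_\M L\leq L_0-3\gamma$ and $L\geq L_0+3\gamma$ on the compact set of parameters at distance $\rho$ from~$S$. We have $L'\leq L_0+\gamma$ on $S$ and $L'\geq L_0+2\gamma$ at distance $\rho$. A path that starts in $S$ and is nonincreasing for $L'$, therefore, stays in~$B$. But $L'\geq L_0-\gamma>\min_\M L'$ on~$B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}

\begin{proof}
We build a forest that is slightly too large for the architecture and encode it in staircase activations. We can assume that $a=1$, since replacing $f^j$ by $af^j$ and $\Theta^j$ by $\Theta^j/a$ for $j\geq1$ gives the general case. We can also assume that $d=n$, since further input coordinates can be set to zero.

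\emph{Step 1: The forest.}
Consider a forest with roots $o_1,\dots,o_m$ at level $l+1$, in which each node at a level $j+1\geq2$ has $n$ children at level $j$, except that $o_1$ has one additional child~$*$. Level $j\leq l$ then has $(mn+1)n^{l-j}$ nodes. We call $*$ and its descendants \emph{special} and the other nonroot nodes \emph{regular}. A \emph{branch} is a chain from a root down to level~$1$.

Start with the roots, one regular branch from $o_1$, and one special branch. Add branches one at a time, and stop as soon as some level $j\leq l$ has more than $p^j$ nodes (possibly at the start). This happens because~\eqref{eq:width} is violated. Discard all other nodes, and let $V^j$ be the set of remaining nodes at level~$j$. Each level $j\leq l$ has at most $p^j+1$ nodes and contains nodes of both kinds. Hence,
\begin{itemize}
\item[(F1)] each $V^j$, $j\leq l$, has at most $p^j$ regular and at most $p^j$ special nodes;
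\item[(F2)] $|V^j|>p^j$ for some $j\leq l$.
\end{itemize}

\emph{Step 2: The features.}
We choose separated families $(h_v)_{v\in V^j}$ for $j=l+1,\dots,1$ and denote their grids by $\G^j$. For the roots, take generic unit vectors near $\one/\sqrt n$. Once level $j$ is fixed, choose $\eps_j>0$ so small that
\begin{itemize}
\item the numbers $0$, $\nu$, and $h_{v,i}$ ($v\in V^j$, $i\leq n$) are more than $3\eps_j$ apart;
\item every vector of norm at most $1+2\sqrt n\,\eps_j$ whose entries are zero or among these $h_{v,i}$ lies in~$\G^j$.
\end{itemize}
The latter is possible because only finitely many vectors have such entries.

To obtain level $j$ from level $j+1$, apply Lemma~\ref{lem:sphere} with $\eps=\eps_{j+1}$ and call its constant $c_j$. Assign distinct vectors among $h_u^1,\dots,h_u^n$ to the children $v\neq*$ of $u$, and set $h_*:=h_{o_1}^0=h_{o_1}$. The unused vectors of the lemma do not lie in $\G^j$, because their entries do not occur at level~$j$. Write $\G^j_\circ:=\G^j$ for $j<l$ and $\G^l_\circ:=\G^l\setminus\{h_*\}$. For all $u\in V^{j+1}$ and $g\in\G^j_\circ$, we then have
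\begin{equation}\label{eq:cap}
\ip{h_u}{g}\leq c_j,\quad\text{with equality if and only if $g=h_v$ for a child $v\neq*$ of $u$.}
\end{equation}

Set $z_v:=h_v$ for $v\in V^1$. For any other node $u$, let $z_u$ be the average of the vectors $h_v$ of its children $v\neq*$, with $z_u:=0$ for childless roots. Note that $\|z_v-h_v\|_\infty\leq\eps_j$ for $v\in V^j$ and $j\leq l$.

Let $v\neq*$ be a child of $u\in V^{j+1}$, and suppose that a convex combination of elements of $\G^j_\circ$ is entrywise at least $z_u$. Since $h_u>0$ and $\ip{h_u}{z_u}=c_j$, Display~\eqref{eq:cap} shows that the combination involves only children of $u$ and equals~$z_u$. By linear independence, $h_v$ has a positive coefficient. Compactness thus gives an $\eta\in(0,\min_j\eps_j]$ such that, for all such pairs $u,v$,
\begin{equation}\label{eq:rigid}
\text{no point of }\conv\bigl[\G^j_\circ\setminus\{h_v\}\bigr]\text{ is entrywise at least }z_u-\eta\one.
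\end{equation}

\emph{Step 3: The activations and inputs.}
For $j\leq l$, define the staircase
\[
s^j[t]:=\max\bigl(\{0\}\cup\{h_{v,i}:\ v\in V^j,\ i\leq n,\ z_{v,i}-\eta\leq t\}\bigr).
\]
The intervals $[z_{v,i}-\eta,z_{v,i}]$ of level $j$ are disjoint, lie in $(0,\nu)$, and are ordered like the numbers $h_{v,i}$. Smoothing each jump over its interval gives an infinitely differentiable, nondecreasing function $\tilde f^j$ that equals $s^j$ outside these intervals and satisfies $0\leq\tilde f^j\leq s^j$ and $\tilde f^j[z_v]=h_v$ for $v\in V^j$. Since $s^j[t]\leq|t|+2\eps_j$, the choice of $\eps_j$ ensures that
\begin{equation}\label{eq:grid}
s^j[z]\in\G^j\qquad\text{whenever }\|z\|_2\leq1.
\end{equation}
Set $f^j:=\tilde f^j$ for $j\geq2$ and $f^1:=\tilde f^1\circ\phi$, where $\phi[t]:=\min\{\sqrt{(t+1/n)_+},\nu\}$. The function $f^1$ is infinitely differentiable because $\tilde f^1$ is constant near $0$ and near~$\nu$.

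The inputs are $x_i:=\rho(e_i-\one/n)$ with $\rho>0$. The entries of any first-layer preactivation $z$ then sum to zero, which implies $\|\phi[z]\|_2\leq1$. Indeed, if all $z_i\geq-1/n$, the squared norm is at most $\sum_i(z_i+1/n)=1$; otherwise, it is at most $(n-1)\nu^2=1$. For $v\in V^1$, the weight vector $(h_{v,i}^2/\rho)_{i\leq n}$ gives $\phi[z]=z_v$. We fix $\rho$ so large that these finitely many weight vectors are feasible.

In the rest of this proof, the preactivation of a first-layer neuron means $\phi[z]$. By~\eqref{eq:grid} and induction, all preactivations and features of all networks in $\M$ lie in the unit ball.

\emph{Step 4: Each feature requires its tree.}
We say that a neuron in layer $j$ with preactivation $z$ \emph{realizes} $v\in V^j$ if $z\geq z_v-\eta\one$. This is a closed condition on~$\Theta$. It is equivalent to $s^j[z]\geq h_v$ and, since $\|s^j[z]\|_2\leq1=\|h_v\|_2$, to $s^j[z]=h_v$. In particular, a neuron realizes at most one node.

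Let $z^1,\dots,z^{p^j}$ be the preactivations in layer~$j$. Every preactivation or output of the next layer satisfies
\begin{equation}\label{eq:dominate}
\sum_r\theta_r\tilde f^j[z^r]\ \leq\ \sum_r(\theta_r)_+\,s^j[z^r]\ \in\ \conv\bigl[0,s^j[z^1],\dots,s^j[z^{p^j}]\bigr].
\end{equation}
Together with~\eqref{eq:rigid}, this has two consequences. If a nonroot node is realized, then so are all its descendants. And if $*$ is not realized and the outputs are $z_{o_1},\dots,z_{o_m}$, then all regular nodes are realized.

\emph{Step 5: The trap.}
Let $O$ be the relatively open set of parameters that do not realize~$*$. Let $S$ be the closed set of parameters that realize all regular nodes and have outputs $z_{o_1},\dots,z_{o_m}$. Step~4 and (F2) show that $S\subset O$, and Step~4 also shows that every parameter in $O$ with these outputs lies in~$S$. By (F1), we can use one neuron per regular node, with the weight vectors of Step~3 in the first layer and averaging weights afterward. Hence, $S\neq\emptyset$. The same construction with the special nodes gives a parameter $\Gamma\in\M$ with outputs $h_{o_1},0,\dots,0$.

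As label vectors in $\R^n$, take $z_{o_1}+Mh_{o_1}$ for the first output and $z_{o_r}$ for the $r$th output, $r\geq2$, where $M>2m/(1-c_l)$. A network with outputs $\omega_1,\dots,\omega_m$ then has the loss
\[
L=M^2+2M\bigl(c_l-\ip{h_{o_1}}{\omega_1}\bigr)+\sum_{r=1}^m\|z_{o_r}-\omega_r\|_2^2.
\]
On $O$, Displays~\eqref{eq:cap} and~\eqref{eq:dominate} give $\ip{h_{o_1}}{\omega_1}\leq c_l$. Thus, $L\geq M^2$ on $O$, with equality exactly on~$S$. Finally, $L[\Gamma]\leq M^2-2M(1-c_l)+4m<M^2$, so that $S$ is a trap.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

\begin{proof}
We define linear functionals that are at most one on all features of all networks in $\M$, choose labels on which they equal one, and trace the equality back to the first layer. Write $w:=\underline w$.

\emph{Step 1: The forest.}
Let $K$ be an ordered set of $k$ letters. Consider the words $v=(o,t_1,\dots,t_s)$ with $o\in\{1,\dots,m\}$, depth $s\in\{0,\dots,l\}$, and distinct letters $t_1,\dots,t_s\in K$. The words of depth zero are the roots, and the parent of any other word arises by deleting its last letter $t_v:=t_s$. We write $T_v:=\{t_1,\dots,t_s\}$, and $u\preceq v$ if $u$ is a prefix of~$v$.

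Each word of depth less than $l$ has at least $k-l+1\geq3$ children, and there are at least $w$ nonroot words by~\eqref{eq:reluwidth}. List the nonroot words by depth, lexicographically within each depth, and keep the first~$w$. If the last of them is the only kept child of a nonroot word, also keep its next sibling and discard the $(w-1)$th word, which has no kept children and at least two kept siblings.

The roots and the kept words form our forest. It has exactly $w$ nonroot nodes, and each of them has either no children (a \emph{leaf}) or at least two (an \emph{inner node}). For an inner node $u$, let $C_u\subset K\setminus T_u$ be the set of the last letters of its children.

\emph{Step 2: The functionals.}
Let $\Lambda$ be the disjoint union of a block of size $2\lceil\log_2m\rceil$, numbered $0$, and $l$ blocks of size $2\lceil\log_2n\rceil$, numbered $1,\dots,l$. A block of size $2r$ has at least $2^r$ subsets of size~$r$. We can thus encode the roots by distinct half-size subsets of block~$0$, and the letters by distinct half-size subsets of each other block. For $v=(o,t_1,\dots,t_s)$, let $A_v\subset\Lambda$ be the union of the codes of $o,t_1,\dots,t_s$ in the blocks $0,1,\dots,s$, respectively. Then $A_u\subset A_v$ if and only if $u\preceq v$.

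We index the $n-1$ samples by the disjoint union $\{0\}\cup\Lambda\cup K$ and write vectors accordingly as $z=(z_0,z_\Lambda,z_K)$. Set $\beta:=1/(2|\Lambda|)$ and $\eps:=\beta/(4l)$. Define vectors $c_v\in[1-l\eps,1]^K$ by
\[
c_o:=\one\ \text{ for roots }o,\qquad c_v:=c_u-\eps\one_{K\setminus T_v}\ \text{ for children $v$ of }u.
\]

Below, $D$ and $D'$ always denote subsets of $\Lambda$ that contain $A_o$ for some root~$o$. We call $D$ \emph{admissible} if $D\subset A_v$ for some node~$v$. The nodes $u$ with $A_u\subset D$ then form a nonempty chain; we denote its deepest element by $u[D]$ and set $c_D:=c_{u[D]}$. If $D$ is not admissible, we set $c_D:=0$. For $D\subset D'$, it holds that $c_{D'}\leq c_D$, and if $D'$ is admissible, then so is $D$, with $u[D]\preceq u[D']$. Define the linear function $\lambda_D$ and the convex function $\mu_D$ by
\[
\lambda_D[z]:=z_0+\sum_{i\in\Lambda\setminus D}z_i-\ip{c_D}{z_K},\qquad
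\mu_D[z]:=\ip{c_D}{(z_K)_+}-\sum_{i\in\Lambda\setminus D}z_i.
\]

\emph{Step 3: The inputs.}
We index the first $w$ input coordinates by the nonroot nodes and set all other input coordinates to zero. The values of coordinate $v$ on the samples form the vector
\[
\zeta_v:=\begin{cases}
\bigl(1-\beta|\Lambda\setminus A_v|+\eps\ip{c_v}{\one_{T_v}},\ \ \beta\one_{\Lambda\setminus A_v}-\beta\one_{A_v},\ \ \eps\one_{T_v}\bigr)&\text{for leaves }v,\\[1mm]
\bigl(0,\ \ \beta\one_{A_v},\ \ \one_{C_v}/\sigma_v\bigr),\quad\sigma_v:=\ip{c_v}{\one_{C_v}},&\text{for inner nodes }v.
\end{cases}
\]
We claim that $\lambda_D$ and $\mu_D$ are at most one on all vectors $\pm\zeta_v$, and that the cases of equality are exactly the following, where $D$ is admissible and $v=u[D]$:
\begin{equation}\label{eq:inputs}
\lambda_D[\zeta_v]=1\ \text{ if $v$ is a leaf},\qquad\lambda_D[-\zeta_v]=\mu_D[\zeta_v]=1\ \text{ if $v$ is inner}.
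\end{equation}

Let $v$ be a leaf. Then $\lambda_D[-\zeta_v]$ and $\mu_D[\pm\zeta_v]$ are at most $1/2+l\eps<1$, and
\[
\lambda_D[\zeta_v]=1-\beta|D\triangle A_v|+\eps\ip{c_v-c_D}{\one_{T_v}}.
\]
The last term is at most $l\eps<\beta$. The value is thus one if $D=A_v$, which for a leaf is equivalent to $u[D]=v$, and it is smaller otherwise.

Let $v$ be inner. Then $\lambda_D[\zeta_v]$ and $\mu_D[-\zeta_v]$ are at most $1/2$, and
\[
\lambda_D[-\zeta_v]=\mu_D[\zeta_v]=\ip{c_D}{\one_{C_v}}/\sigma_v-\beta|A_v\setminus D|.
\]
This is at most zero if $D$ is not admissible, and at most $(1-l\eps)^{-1}-\beta<1$ if $A_v\not\subset D$. In the remaining case, $v\preceq u[D]$. The value is one if $v=u[D]$. Otherwise, $c_D\leq c_{v'}\leq c_v$ for a child $v'$ of $v$, and $c_{v'}<c_v$ on the nonempty set $C_v\setminus\{t_{v'}\}$, so that the value is smaller than one. This proves the claim.

\emph{Step 4: The labels and an exact fit.}
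For leaves, set $h_v:=(\zeta_v)_+$ and $\kappa_v:=\eps$. For inner nodes $u$, define recursively, with sums over the children $v$ of $u$,
\[
\rho_u:=\Bigl(\sigma_u+\sum_v\frac1{\kappa_v}\Bigr)^{-1},\qquad
z_u:=\rho_u\Bigl(\sum_v\frac{h_v}{\kappa_v}-\sigma_u\zeta_u\Bigr),\qquad
h_u:=(z_u)_+,\qquad\kappa_u:=\rho_u|C_u|.
\]
Note that $z_u$ is a convex combination of $-\zeta_u$ and the vectors~$h_v$. We show by induction that all nonroot nodes satisfy
\begin{equation}\label{eq:features}
h_v=0\text{ on }A_v,\qquad(h_v)_K=\kappa_v\one_{T_v},\qquad\lambda_{A_v}[h_v]=1.
\end{equation}
This is clear for leaves. If it holds for a child $v$ of $u$, then also $\lambda_{A_u}[h_v]=1$, because $c_u$ and $c_v$ agree on~$T_v$. If it holds for all children of an inner node $u$, we thus have $\lambda_{A_u}[z_u]=1$ by~\eqref{eq:inputs}, and $(z_u)_K=\rho_u(\sum_v\one_{T_v}-\one_{C_u})=\kappa_u\one_{T_u}$. The vector $z_u$ is negative exactly on $A_u$, and $\lambda_{A_u}$ ignores these entries. Hence, \eqref{eq:features} holds for~$u$.

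The label vector $z_o$ of output $o$ is the average of the vectors $h_v$ of the children of the root $o$, and zero if there are none. To fit these labels, give every hidden layer one neuron per nonroot node. In the first layer, neuron $v$ has the weight vector $e_v$, so that its feature is $h_v$ for a leaf and $\zeta_v\geq0$ for an inner node. In later layers, each neuron copies its predecessor with weight one, except that an inner node $u$ of depth $s$ forms $z_u$ in layer $l+1-s$. The features of its children are available at that point. The output layer takes the averages. This proves Properties~1 and~2.

\emph{Step 5: Bounds for all networks.}
Fix any $\Theta\in\M$. We call a nonroot node $v$ \emph{present} if $e_v$ is a row of $\Theta^0$, and \emph{complete} if it and all its descendants are present. For each node $u$, let $\Delta_u\subset\R^K$ be the (possibly empty) convex hull of the following points:
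\begin{itemize}
\item $\kappa_v\one_{T_v}$ for the complete children $v$ of $u$;
\item $-\one_{C_u}/\sigma_u$ if $u$ is a present inner node;
\item $\kappa_u\one_{T_u}$ if $u$ is a present leaf.
\end{itemize}
For nonroot nodes $u$, these sets have the following property:
\begin{equation}\label{eq:cancel}
\text{if $\xi\in\Delta_u$ vanishes outside $T_u$, then $u$ is complete and }\xi=\kappa_u\one_{T_u}.
\end{equation}
This is clear for leaves. For inner $u$, write $\xi=\sum_v\alpha_v\kappa_v\one_{T_v}-\alpha\one_{C_u}/\sigma_u$ as a convex combination in which the unavailable points have coefficient zero. The entry at $t_v$ gives $\alpha_v\kappa_v=\alpha/\sigma_u$ for every child~$v$. As the coefficients sum to one, this common value is $\rho_u$. All coefficients are thus positive, and~\eqref{eq:cancel} follows.

Since $\|\cdot\|_1\leq\|\cdot\|_q$, every first-layer preactivation is a convex combination of $0$ and the vectors $\pm\zeta_v$, whose coefficients are the absolute values of the weights. In the same way, every later preactivation and every output is a convex combination of $0$ and the signed features of the preceding layer. We call the terms with positive coefficients the \emph{constituents}. If a convex function is at most one on all constituents, it is at most one on the combination, with equality only if it equals one on all constituents.

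We now show that every feature $h=z_+$ satisfies, for all $D$,
\begin{itemize}
\item[(i)] $\|h_\Lambda\|_1\leq1/2$;
\item[(ii)] $\mu_D[h]\leq1$, with equality only if $D$ is admissible, $u[D]$ is a present inner node, and $h=\zeta_{u[D]}$;
\item[(iii)] $\lambda_D[\pm h]\leq1$, with equality for a sign only if $D$ is admissible and $\pm h_K\in\Delta_{u[D]}$ for that sign.
\end{itemize}

Statement~(i) holds because $\|(\zeta_v)_\Lambda\|_1\leq1/2$, and this bound is preserved by signs, convex combinations, and positive parts.

For~(ii), note that $\mu_D[h]\leq\mu_D[z]$. In the first layer, Step~3 gives the bound, and equality forces $\zeta_{u[D]}$ to be the only constituent, so that the weight vector is~$e_{u[D]}$. In later layers, $\mu_D$ is at most $1/2$ on negated features by~(i). The bound then follows by induction, and equality forces all constituents to equal $\zeta_{u[D]}\geq0$.

Statement~(iii) for $-h$ follows from~(ii), because $\lambda_D[-h]=\mu_D[h]-h_0\leq\mu_D[h]$.

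We prove~(iii) for $+h$ by induction over the layers. If $z_0\leq0$, then $\lambda_D[h]\leq1/2$ by~(i). Let, therefore, $z_0>0$, and set $D':=D\cup\{i\in\Lambda:z_i<0\}$. Then
\begin{equation}\label{eq:slack}
\lambda_{D'}[z]-\lambda_D[h]=\ip{c_D-c_{D'}}{h_K}+\ip{c_{D'}}{h_K-z_K},
\end{equation}
and both terms on the right-hand side are nonnegative. Step~3 in the first layer, and the induction hypothesis in later layers, give $\lambda_{D'}[z]\leq1$. Hence, $\lambda_D[h]\leq1$.

Assume that $\lambda_D[h]=1$. Then $\lambda_{D'}$ equals one on all constituents of~$z$, so that $D'$ is admissible, and so is~$D$. Write $u:=u[D]\preceq v:=u[D']$. We have $z_K\in\Delta_v$. In later layers, this follows from the induction hypothesis. In the first layer, \eqref{eq:inputs} and $z_0>0$ show that $v$ is a leaf and that the weight vector is~$e_v$. Moreover, both terms in~\eqref{eq:slack} vanish. Since $c_v>0$, this means that $h_K=z_K$ and that $h_K$ vanishes wherever $c_v<c_u$.

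If $v=u$, we are done. Otherwise, $c_v<c_u$ outside $T_v$, and~\eqref{eq:cancel} shows that $v$ is complete and $h_K=\kappa_v\one_{T_v}$. In particular, $c_v$ and $c_u$ agree at the letter~$t_v$. If the parent $v'$ of $v$ were different from $u$, then $t_v\notin T_{v'}$ would give $c_v\leq c_{v'}<c_u$ at this letter. Hence, $v$ is a complete child of $u$, and $h_K\in\Delta_u$. This proves~(iii).

\emph{Step 6: Conclusion.}
Let $\Theta$ fit the labels, and let $o$ be a root with children. By Step~4, its output satisfies $\lambda_{A_o}[z_o]=1$. Since $u[A_o]=o$, applying~(iii) to the constituents gives $(z_o)_K\in\Delta_o$. The vector $(z_o)_K$ is positive at the letter of every child of $o$, while the points of $\Delta_o$ are supported on the letters of the complete children. All children of all roots are, therefore, complete, and all $w$ nonroot nodes are present. As $\Theta^0$ has exactly $w$ rows, Property~3 follows.
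\end{proof}

\subsection{Proof of Lemma~\ref{lem:move}}

\begin{proof}
Shrinking the weight vectors of all inactive neurons to zero preserves the outputs and the constraints. Afterward, the inactive neurons have neither incoming nor outgoing weights, and the two parameters differ by permutations of the hidden layers.

Let $r$ be an active and $s$ an inactive neuron of one layer. First, move the weight vector of $s$ linearly from zero to that of~$r$. Second, in each row of the next matrix, move the entries at $(r,s)$ from $(\theta,0)$ to $(0,\theta)$ along $((1-t)\theta,t\theta)$. Third, shrink the weight vector of $r$ to zero. The first and third moves concern a neuron without outgoing weights and pass through multiples of a feasible row by factors in $[0,1]$. The second move shifts weight between equal features and preserves all $\ell_1$-norms. We have thus exchanged $r$ and $s$ within $\M$ at constant outputs.

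Three such exchanges transpose two active neurons, and transposing two inactive neurons changes nothing. Since transpositions generate all permutations, $\Theta\sim\Gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

\begin{proof}
We split the vectors into their positive and negative parts. Let $E:=(F,-F)$ and $Q_z:=\{\gamma\in[0,\infty)^{2N}:E\gamma=z\}$. Order $\R^{2N}$ lexicographically by $(\sum_r\gamma_r,\gamma_1,\dots,\gamma_{2N})$, and denote this order by~$\prec$. Since the sum has compact sublevel sets on $Q_z$, there is a unique smallest element $\gamma[z]\in Q_z$. Let $\pi[z]$ be the first half of $\gamma[z]$ minus the second half. It is a solution of minimal $\ell_1$-norm.

Let $J$ be the support of $\gamma[z]$. If $\xi\in\ker E$ is nonnegative outside $J$, then $\gamma[z]+t\xi\in Q_z$ for small $t>0$, and thus $\xi\succeq0$. Applying this to $\pm\xi$ for kernel vectors supported in $J$ shows that the columns of $E$ in $J$ are linearly independent. This proves Part~1.

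Applying it to $\xi=\gamma[E\gamma']-\gamma'\preceq0$ shows that $\gamma[E\gamma']=\gamma'$ for every $\gamma'\geq0$ supported in~$J$. Hence, $\gamma[\cdot]$ is supported in $J$ on the entire closed convex cone generated by these columns. Finitely many such cones cover the range of $F$, and each of them meets the segment from $z$ to $z'$ in a closed interval or not at all. Cutting the segment at all endpoints of these intervals proves Part~2.

For Part~3, we use three standard facts about the polyhedron $Q_z$ \citep{Schrijver86}: its vertices are the points whose supports index linearly independent columns; the two ends of a bounded edge have a joint support of size at most $\operatorname{rank}E+1\leq n+1$; and the tangent cone at a vertex is generated by the directions of the incident edges. For basic $\theta$ and $z:=F\theta$, the point $(\theta_+,(-\theta)_+)$ is a vertex. If a vertex $\gamma$ differs from $\gamma[z]$, then $\gamma[z]-\gamma\prec0$, so that some incident edge has a direction $\prec0$. This direction has a negative entry. The edge is thus bounded and ends in a smaller vertex. Iterating leads to $\gamma[z]$ in finitely many steps without increasing the sum of the entries. Subtracting the two halves of each vertex gives the desired sequence.
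\end{proof}

\subsection{Proof of Lemma~\ref{lem:sphere}}

\begin{proof}
We place the new vectors on the rim of a spherical cap of radius $\delta$. The cap has a height of order $\delta^2$, while mixing entries causes a displacement of order $\delta$ along its axis.

For each $u$, set $\xi_u^0:=0$ and choose affinely independent unit vectors $\xi_u^1,\dots,\xi_u^n$ orthogonal to $h_u$ such that
\begin{equation}\label{eq:mixed}
\sum_{i=1}^nh_{u,i}\,\xi^{t_i}_{u,i}\neq0\qquad\text{for all nonconstant }(t_1,\dots,t_n)\in\{0,\dots,n\}^n.
\end{equation}
For $n=2$, the two unit vectors $\pm\xi$ orthogonal to $h_u$ work, because $h_{u,1}\xi_1=-h_{u,2}\xi_2\neq0$. For $n\geq3$, independent uniformly distributed unit vectors in $h_u^\perp$ work almost surely. Indeed, they are almost surely affinely independent, and a nonconstant tuple takes some value $t\neq0$ on a nonempty proper set $I$ of indices. Since $h_u>0$, the functional $\xi\mapsto\sum_{i\in I}h_{u,i}\xi_i$ is nonzero on $h_u^\perp$. Given the other vectors, the sum in~\eqref{eq:mixed} thus has no atoms.

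Applying~\eqref{eq:mixed} to tuples that are constant except at one index shows that $\xi^0_{u,i},\dots,\xi^n_{u,i}$ are distinct for each~$i$. For $\delta\in(0,1)$, set $c:=\sqrt{1-\delta^2}$, $h_u^0:=h_u$, and $h_u^t:=ch_u+\delta\xi_u^t$ for $t\geq1$. These are unit vectors, and $h_u^t=h_u+\delta\xi_u^t+O(\delta^2)$ for all $t\geq0$. For small $\delta$, the new family is, therefore, separated and satisfies Property~1.

Now let $g$ be a grid vector with $\ip{h_u}{g}\geq c$. Then $\|g-h_u\|_2^2\leq2-2c\leq2\delta^2$. Since the entries of the original family are distinct and positive, this implies for small $\delta$ that $g_i=h^{t_i}_{u,i}$ for some tuple $(t_1,\dots,t_n)$. Hence,
\[
1-\delta^2\ \leq\ \ip{h_u}{g}=1+\delta\sum_{i=1}^nh_{u,i}\,\xi^{t_i}_{u,i}+O(\delta^2)\ \leq\ 1.
\]
The finitely many sums in~\eqref{eq:mixed} are nonzero and do not depend on~$\delta$. For small $\delta$, the tuple must thus be constant, which proves Property~2.
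\end{proof}

\end{document}
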